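# A Short Proof of Safety for the Input-to-State Safe Backup Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Controllers for complex robots are often designed on a reduced order model, and their safety must survive the error with which the real system tracks that model. Molnar and Ames stated such a guarantee for the input-to-state safe backup set method. If a locally Lipschitz controller meets the robustified barrier conditions, and the bound on the squared tracking error settles exponentially at a rate exceeding the barrier rates, then an explicit time-varying set is forward invariant. This paper gives a short, self-contained proof of that theorem under its original hypotheses. We multiply the tracking error by $s<1$, which leaves a margin in all of the infinitely many barrier inequalities at once, and then let $s\to1$. No invariance theorem, tangent cone, partition of unity or active set is needed. The same argument proves their companion theorem on ideal tracking with bounded barrier gradients, provided the error bound has positive amplitude. An example shows that the companion theorem fails at zero amplitude.

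## I. INTRODUCTION

Safety-critical controllers are commonly synthesized on a reduced order model (ROM) and executed on a full order system (FOS) that follows the model imperfectly. Molnar and Ames [1] addressed this situation for ROMs with bounded inputs. They combined control barrier functions (CBFs) [2], the backup set method [3], input-to-state safety [4], [5], and the tracking analysis of [6]. Their main result [1, Thm. 4] asserts that the FOS remains in a time-varying set described by a continuum of barrier functions.

The argument in [1] derives a differential inequality for each barrier and then cites the CBF theorem of [2], which rests on Nagumo's theorem [7]. That citation carries the difficulty. The CBF theorem concerns one function whose inequality holds on its entire superlevel set. Here there are infinitely many functions, and their inequalities are known only on a common closed set. For such families the inference can fail, as Example 2 shows. Comparison arguments [8] do not apply directly either, since they need the inequality outside the set.

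The closest rigorous result is due to Cohen, Ong, Mestres and Ames [9, Lem. 1 and Thm. 1], who follow [10, Sec. 4.2.1]. They treat compact families of constraints for autonomous, locally Lipschitz systems, assuming that each boundary point has a direction that increases all active constraints. Their proof glues these directions with a partition of unity, perturbs the dynamics by the resulting vector field, estimates nearly active and inactive constraints separately, and passes to the limit. To our knowledge, the simplest existing way to complete [1] is to verify that assumption and adapt this proof to a time-dependent disturbance.

This paper makes two contributions. First, we prove [1, Thm. 4] directly, from one differential inequality and the continuous dependence of solutions on a parameter. The perturbation is explicit, and all constraints are handled by the same estimate. Second, we settle the companion result [1, Thm. 3] on exponentially vanishing tracking error: it holds when the amplitude of the error bound is positive, and it can fail when the amplitude is zero.

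## II. BARRIER CONDITIONS WITH BOUNDED INPUTS

Let the ROM be:

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m, \tag{1}$$

with locally Lipschitz $f$ and $g$. For a controller $k:\mathbb R^n\to\mathcal U$, we write $v(x)=f(x)+g(x)k(x)$. Norms are Euclidean, and gradients are row vectors.

### A. Backup Set Method

The method starts from a safe set $\mathcal S=\{h\ge0\}$, a backup set $\mathcal S_{\rm b}=\{h_{\rm b}\ge0\}$, a backup controller $k_{\rm b}$, and a horizon $T\ge0$. Let $\phi_{\rm b}(\theta,x)$ denote the flow of $f_{\rm b}=f+gk_{\rm b}$.

**Assumption 1.** The functions $h$, $h_{\rm b}$ and $f_{\rm b}$ are continuously differentiable, zero is a regular value of $h$ and of $h_{\rm b}$, and $\phi_{\rm b}$ is defined on $[0,T]\times\mathbb R^n$.

This is the setting of [1], where the differentiability of $f_{\rm b}$ enters through the variational equation for $Q=\partial\phi_{\rm b}/\partial x$:

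$$\frac{\partial Q}{\partial\theta}=\frac{\partial f_{\rm b}}{\partial x}\big(\phi_{\rm b}(\theta,x)\big)\,Q,\qquad Q(0,x)=I. \tag{2}$$

It is also assumed in [1] that $\mathcal S_{\rm b}\subseteq\mathcal S$ and that $k_{\rm b}$ keeps $\mathcal S_{\rm b}$ invariant. Our proofs do not need this.

We label the constraints by the compact set $\mathcal I=[0,T]\cup\{{\rm b}\}$, in which ${\rm b}$ is an isolated point:

$$\bar h_\theta(x)=h\big(\phi_{\rm b}(\theta,x)\big),\qquad \bar h_{\rm b}(x)=h_{\rm b}\big(\phi_{\rm b}(T,x)\big).$$

Both $\bar h_i(x)$ and $\nabla\bar h_i(x)$ are continuous on $\mathcal I\times\mathbb R^n$. Moreover, $Q$ is invertible as a fundamental matrix of the linear equation (2), so the chain rule gives:

$$\nabla\bar h_i(x)=0\implies\bar h_i(x)\neq0. \tag{3}$$

Given constants $\gamma,\gamma_{\rm b},\sigma,\sigma_{\rm b}>0$, we set $\gamma_\theta=\gamma$ and $\sigma_\theta=\sigma$ for all $\theta\in[0,T]$.

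### B. Continuous Dependence

The limit $s\to1$ relies on the following textbook fact. Its proof by Grönwall's inequality is recalled in the Appendix.

**Lemma 1.** *Let $v$ be locally Lipschitz, let $d$ be bounded and measurable, and let $x$ solve $\dot x=v(x)+d(t)$ on $[t_0,t_1]$. For $s\in(0,1)$ close enough to $1$, the problem:*

$$\dot y=v(y)+s\,d(t),\qquad y(t_0)=x(t_0) \tag{4}$$

*has a solution $y_s$ on $[t_0,t_1]$, and $y_s(t_1)\to x(t_1)$ as $s\to1$.*

## III. SAFETY OF THE FULL ORDER SYSTEM

Let the FOS have state $X\in\mathbb R^N$, and let the reduced order state be $x=P(X)$ with continuously differentiable $P$. A tracking controller $K$ closes the loop:

$$\dot X=F(X)+G(X)K\big(X,k(P(X))\big). \tag{5}$$

Solutions are absolutely continuous and satisfy their equation almost everywhere, which includes classical solutions. Along a solution of (5), the *discrepancy* $d(t)$ is the measurable function defined by:

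$$\dot x=v(x)+d(t). \tag{6}$$

**Definition 1.** A time-varying set $\mathcal C_{\rm d}(t)$ is *forward invariant* along (5) if every solution on an interval $[t_0,t_1]\subset[0,\infty)$ with $X(t_0)\in\mathcal C_{\rm d}(t_0)$ satisfies $X(t_1)\in\mathcal C_{\rm d}(t_1)$.

The sets of interest are specified by offsets $c_i(t)$:

$$\mathcal C_{\rm d}(t)=\big\{X\in\mathbb R^N:\ \bar h_i(P(X))\ge c_i(t),\ \forall i\in\mathcal I\big\}. \tag{7}$$

### A. Input-to-State Safe Backup Set Method

**Assumption 2.** There are $A,B\ge0$ and $\lambda>0$ such that, along the solutions of (5):

$$\|d(t)\|^2\le w(t)\triangleq A{\rm e}^{-\lambda t}+B.$$

The robustified barrier conditions of [1] read:

$$E_i(x)\triangleq\nabla\bar h_i(x)v(x)+\gamma_i\bar h_i(x)-\sigma_i\|\nabla\bar h_i(x)\|^2\ge0,\quad\forall i\in\mathcal I, \tag{8}$$

and they are imposed only on the set:

$$\mathcal S_{\rm d}=\big\{x\in\mathbb R^n:\ \bar h_i(x)\ge-B/(4\sigma_i\gamma_i),\ \forall i\in\mathcal I\big\}.$$

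For $\gamma,\gamma_{\rm b}<\lambda$, the corresponding offsets are:

$$c_i(t)=\frac{A{\rm e}^{-\lambda t}}{4\sigma_i(\lambda-\gamma_i)}-\frac{B}{4\sigma_i\gamma_i}. \tag{9}$$

They satisfy:

$$\dot c_i+\gamma_ic_i=-\frac{w}{4\sigma_i},\qquad c_i\ge-\frac{B}{4\sigma_i\gamma_i}. \tag{10}$$

We can now state and prove the main result.

**Theorem 1** ([1, Thm. 4]). *Let Assumptions 1 and 2 hold with $\gamma,\gamma_{\rm b}<\lambda$, and let $k:\mathbb R^n\to\mathcal U$ be a locally Lipschitz controller that satisfies (8) for all $x\in\mathcal S_{\rm d}$. Then the set $\mathcal C_{\rm d}(t)$ given by (7) and (9) is forward invariant along (5).*

*Proof.* Take a solution on $[t_0,t_1]$ with $X(t_0)\in\mathcal C_{\rm d}(t_0)$. Let $y=y_s$ solve (4) for $x=P(X)$ and its discrepancy $d(t)$, with $s<1$ as in Lemma 1. Define:

$$H_i=\bar h_i(y)-c_i,\qquad p_i=\nabla\bar h_i(y),\qquad m_i=\sigma_i\|p_i\|^2+\frac{w}{4\sigma_i}.$$

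Since $m_i+p_id\ge\sigma_i\|p_i^\top+d/(2\sigma_i)\|^2\ge0$, equations (4) and (10) give, almost everywhere:

$$\begin{aligned}\dot H_i+2\gamma_iH_i&=\gamma_iH_i+E_i(y)+m_i+s\,p_id\\&\ge\gamma_iH_i+E_i(y)+(1-s)m_i\ \triangleq\ R_i.\end{aligned} \tag{11}$$

Let $\tau\in[t_0,t_1]$ be the largest time such that all $H_i$ are nonnegative on $[t_0,\tau]$. Then $y(\tau)\in\mathcal S_{\rm d}$ by (10), so the three terms of $R_i(\tau)$ are nonnegative. They cannot all vanish: $m_i(\tau)=0$ forces $p_i(\tau)=0$ and $A=B=0$, and then $H_i(\tau)=\bar h_i(y(\tau))\ne0$ by (3). Hence $R_i(\tau)>0$ for every $i$.

Suppose that $\tau<t_1$. As $R_i(t)$ is continuous in $(i,t)$ and $\mathcal I$ is compact, all $R_i$ stay positive on a common interval $[\tau,\tau+\varepsilon]$. By (11), every ${\rm e}^{2\gamma_it}H_i$ increases there, which contradicts the choice of $\tau$. Thus $\tau=t_1$, so $\bar h_i(y_s(t_1))\ge c_i(t_1)$ for every $i$. Letting $s\to1$ yields $X(t_1)\in\mathcal C_{\rm d}(t_1)$. ∎

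**Remark 1.** The offsets and the completed square are taken from [1], which builds on [4]–[6]. Perturbing a system to obtain strict inequalities and then passing to the limit is classical, and it is also the outline of [9], [10]. The simplification comes from two choices in (11):

- Scaling the discrepancy produces the margin $(1-s)m_i$. This replaces the constraint qualification and the construction of an inward vector field.
- Doubling the rate produces the margin $\gamma_iH_i$. This replaces the separate estimates for nearly active and inactive constraints. A related enlargement of the rate is used to prove feasibility in [9, Prop. 2].

Furthermore, $R_i$ does not contain $d$, so we need neither the continuity of $K$ nor unique solutions of (5).

The next example shows that the Lipschitz property, which enters through Lemma 1, cannot be replaced by continuity. Integrating a barrier inequality along the original trajectory therefore cannot by itself prove the theorem.

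**Example 1** (Continuous controller). Take the scalar ROM $\dot x=u$ with $h=h_{\rm b}=x$, $k_{\rm b}=0$ and $\gamma_i=\sigma_i=1$. Let the FOS be $\dot x=u-2$, with $A=0$, $B=4$ and $\lambda=2$. Then $\mathcal C_{\rm d}(t)=\mathcal S_{\rm d}=[-1,\infty)$. The continuous controller $k(x)=2-2\sqrt{\max\{-1-x,0\}}$ satisfies (8) on $\mathcal S_{\rm d}$, yet the solution $x(t)=-1-t^2$ leaves this set.

### B. Ideal Tracking

The companion result in [1] omits the robustifying term from (8). It requires:

$$E_i^0(x)\triangleq\nabla\bar h_i(x)v(x)+\gamma_i\bar h_i(x)\ge0,\quad\forall i\in\mathcal I, \tag{12}$$

on the set $\mathcal S_{\rm I}=\{x:\bar h_i(x)\ge0,\ \forall i\in\mathcal I\}$, and it replaces Assumption 2 by the following.

**Assumption 3.** There are $A,D,D_{\rm b}\ge0$ and $\lambda>0$ such that $\|d(t)\|\le A{\rm e}^{-\lambda t}$ along the solutions of (5), and $\|\nabla\bar h_i\|\le D_i$ on $\mathcal S_{\rm I}$ for all $i$, where $D_\theta=D$.

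The offsets become:

$$c_i(t)=\frac{D_iA{\rm e}^{-\lambda t}}{\lambda-\gamma_i}. \tag{13}$$

**Theorem 2** ([1, Thm. 3] for $A>0$). *Let Assumptions 1 and 3 hold with $A>0$ and $\gamma,\gamma_{\rm b}<\lambda$, and let $k:\mathbb R^n\to\mathcal U$ be a locally Lipschitz controller that satisfies (12) for all $x\in\mathcal S_{\rm I}$. Then the set $\mathcal C_{\rm d}(t)$ given by (7) and (13) lies in $\{X:h(P(X))\ge0\}$ and is forward invariant along (5).*

*Proof.* The inclusion holds because $\bar h_0=h$ and $c_i\ge0$. Define $y$, $H_i$, $p_i$ and $\tau$ as before. Now $\dot c_i+\gamma_ic_i=-D_iA{\rm e}^{-\lambda t}$, so (11) is replaced by:

$$\dot H_i+2\gamma_iH_i\ge\gamma_iH_i+E_i^0(y)+A{\rm e}^{-\lambda t}\big(D_i-s\|p_i\|\big)\triangleq R_i.$$

Since $y(\tau)\in\mathcal S_{\rm I}$, the first two terms are nonnegative at $\tau$, and the third is at least $(1-s)D_iA{\rm e}^{-\lambda\tau}$. If $D_i=0$, then $p_i(\tau)=0$ and $c_i=0$, so $H_i(\tau)>0$ by (3). Hence $R_i(\tau)>0$ for every $i$, and the last paragraph of the proof of Theorem 1 applies unchanged. ∎

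The statement in [1, Thm. 3] also allows $A=0$. That case leaves no margin, and it is false in general.

**Example 2** (Zero amplitude). Let $x=(z,\zeta)\in\mathbb R^2\times\mathbb R$ and $\dot x=u\in\mathbb R^3$. Let the FOS equal the ROM, so that $d=0$, and take $A=0$, $\lambda=2$, $\gamma_i=1$, $T=3$ and $k_{\rm b}=(0,0,1)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set:

$$\begin{aligned}\nu(\zeta)&=\big(\cos(\pi\chi(\zeta-1)),\ \sin(\pi\chi(\zeta-1))\big),\\ h(x)&=\nu(\zeta)\cdot z-\|z\|^2+\chi(\zeta-2),\\ h_{\rm b}(x)&=\tfrac14\tanh(\zeta-3)-\|z\|^2.\end{aligned}$$

Zero is a regular value of both functions, because $\partial h/\partial z=0$ implies $h\ge1/4$, while $\partial h_{\rm b}/\partial\zeta>0$. On $\mathcal S_{\rm b}$ we have $\zeta\ge3$ and $\|z\|\le1/2$, so $\mathcal S_{\rm b}\subseteq\mathcal S$. The backup flow $(z,\zeta+\theta)$ keeps $\mathcal S_{\rm b}$ invariant.

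The set $\mathcal S_{\rm I}=\mathcal C_{\rm d}(t)$ contains the origin and lies in $\{\zeta\ge0,\ \|z\|\le1/2\}$, where all gradients are uniformly bounded. If $x\in\mathcal S_{\rm I}$ and $\zeta\le1$, the constraints with $\theta=0$ and $\theta=2-\zeta$ give $\pm z_1\ge\|z\|^2$, so $z=0$. Thus $\mu=1-\chi(\zeta)$ satisfies $\mu z=0$ on $\mathcal S_{\rm I}$.

For the smooth controller $k(x)=(-z_1,\ \mu-z_2,\ 0)$, we obtain on $\mathcal S_{\rm I}$:

$$\begin{aligned}E_\theta^0&=\|z\|^2+\mu\,\nu_2(\zeta+\theta)+\chi(\zeta+\theta-2)\ge0,\\E_{\rm b}^0&=2\|z\|^2+\bar h_{\rm b}\ge0.\end{aligned}$$

All hypotheses of [1, Thm. 3] are therefore met. However, the solution from the origin is $x(t)=(0,\,1-{\rm e}^{-t},\,0)$, and $h(x(t))=-(1-{\rm e}^{-t})^2<0$ for $t>0$. This does not conflict with [9], whose assumption fails at the origin: the active gradients $\nabla\bar h_0=(1,0,0)$ and $\nabla\bar h_2=(-1,0,0)$ are opposite.

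## IV. CONCLUSIONS

This paper proved the safety theorem for the input-to-state safe backup set method under its original hypotheses. Scaling the discrepancy and doubling the barrier rate reduced the invariance step to a single strict inequality, valid for all constraints. The same reasoning covered ideal tracking with a positive error amplitude, and a counterexample showed that this restriction cannot be dropped. As in [1], the existence of a controller satisfying the robustified conditions is a hypothesis, and it was not studied here.

## APPENDIX

*Proof of Lemma 1.* The substitution $\eta=y-s\int_{t_0}^td$ turns (4) into an equation whose right-hand side is continuous, and locally Lipschitz in $\eta$. Hence $y_s$ exists for as long as it stays bounded. Let $L$ be a Lipschitz constant of $v$ on a closed ball that contains all points within distance $1$ of $x([t_0,t_1])$, and let $M=\int_{t_0}^{t_1}\|d\|$. While $\|y_s-x\|\le1$, we have:

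$$\|y_s(t)-x(t)\|\le(1-s)M+L\int_{t_0}^t\|y_s-x\|.$$

Grönwall's inequality gives $\|y_s(t)-x(t)\|\le(1-s)M{\rm e}^{L(t_1-t_0)}$. For $s$ close to $1$ this bound is less than $1$, so $y_s$ exists and obeys the bound on all of $[t_0,t_1]$. The bound tends to zero as $s\to1$. ∎
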